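# Comparator-Adaptive Φ-Regret under Contamination: A Lower Bound, a Matching Algorithm, and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ experts and $T$ rounds, Hait et al. (2025) guarantee regret $O(\sqrt{c_\phi T\log d})$ against every transformation $\phi$, where $c_\phi$ is a sparsity measure that they extend to fractional transformations by convexity. Under this extension, mixing an arbitrary swap into a constant map with weight $\delta$ raises the complexity from $1$ to about $1+\delta d$. We determine how far this can be improved. Among algorithms that keep their guarantee, the right value is $1+d\,e^{-\Theta(1/\delta^2)}$, up to a factor $d^{o(1)}$. Contamination is therefore free for $\delta$ below a constant times $1/\sqrt{\log d}$, which no prior-dependent bound can show. It is almost as expensive as full swap regret once $\delta\gg1/\sqrt{\log d}$. Adaptivity itself causes this jump: just above the threshold, an algorithm that drops the guarantee achieves $d^{o(1)}\sqrt T$, while every algorithm that keeps it suffers $d^{1/2-o(1)}\sqrt T$. We also find the exact exponents of the trade-off between the two goals.

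## 1 Introduction

In the expert problem, a learner plays a distribution $p_t$ over $d$ experts in each of $T$ rounds and then observes a loss vector $\ell_t\in[0,1]^d$. Its regret against a linear map $\phi$ of the simplex is $\mathrm{Reg}(\phi)=\sum_{t}\langle p_t-\phi(p_t),\ell_t\rangle$. Improving on Lu et al. (2025), Hait et al. (2025) achieve $\mathrm{Reg}(\phi)=O(\sqrt{c_\phi T\log d})$ for all $\phi$ at once. For binary $\phi$, the measure $c_\phi$ essentially counts the rows in which $\phi$ differs from the identity or from a constant map.

Hait et al. also argue that fractional comparators matter and that a slight perturbation should not destroy a comparator's simplicity. This leads them to extend $c_\phi$ by convexity. The basic test of such an extension is the class $\Phi_\delta$ of maps that are constant with probability $1-\delta$ and arbitrary with probability $\delta$. Regret against this class equals $(1-\delta)$ times external regret plus $\delta$ times swap regret, and their bound for it is $O(\sqrt{(1+\delta d)T\log d})$.

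We ask *how much of the term $\delta d$ can be removed without losing the comparator-adaptive guarantee*. Our answer, stated here for $T\ge d$, has three parts.

- In Section 3, we prove that any algorithm that keeps the guarantee up to polylogarithmic factors has regret at least $d^{-o(1)}\sqrt{(1+d\,2^{-16/\delta^2})T}$ against $\Phi_\delta$. So when $\delta\sqrt{\log d}\to\infty$, the bound of Hait et al. cannot be improved by any power of $d$.

- In Section 4, we give a polynomial-time algorithm that keeps the guarantee and has regret $O\big(\sqrt{(1+d\,e^{-1/(32\delta^2)})T\log d}\big)$ against $\Phi_\delta$. At $\delta=(32\log d)^{-1/2}$ this is $O(\sqrt{T\log d})$, where the best previous bound was $O(\sqrt{dT})$. The algorithm also tolerates the same contamination of nearly constant maps.

- In Section 5, we show that the lower bound is a price of adaptivity. For $\delta=(\log d)^{-\alpha}$ with $0<\alpha<1/2$, the minimax regret of $\Phi_\delta$ alone is $d^{1/2-\alpha+o(1)}\sqrt T$. We determine the whole trade-off between this rate and the constant in the adaptive guarantee. In particular, two achievable $\Phi$-regret guarantees cannot always be merged, even approximately.

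**Related Work.** $\Phi$-regret is due to Greenwald and Jafari (2003). The standard approach plays a stationary distribution of a learned transformation (Blum and Mansour, 2007; Gordon et al., 2008); see Anagnostides et al. (2026) for a recent alternative. Dagan et al. (2024) and Peng and Rubinstein (2024) obtain swap regret $\varepsilon T$ after $(\log d/\varepsilon)^{O(1/\varepsilon)}$ rounds, and they show that $\sqrt{dT}$ is nearly optimal for long horizons. Their lower bounds do not transfer to $\Phi_\delta$, because a learner's external regret can be very negative. We know of no earlier result that locates the threshold in $\delta$ or shows this conflict with adaptivity.

Several of our ingredients are borrowed. Tree-structured adversaries, random skipping, and learners arranged in levels come from those two papers on swap regret. Revealing a hidden parameter through a posterior martingale is classical in repeated games (Mertens and Zamir, 1977). Our prior has the mixture-of-products form of Hait et al., and our potential mixes learning rates as in Koolen and van Erven (2015). Gaining negative regret whenever a running record is broken is in the spirit of Agarwal et al. (2017).

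## 2 Preliminaries

**General Notations.** Throughout, $d\ge2$, $L=\lceil\log_2d\rceil$ and $\delta\in(0,1/2]$. Unmarked logarithms are natural, and $o(1)$ refers to $d\to\infty$, uniformly in $T$. We write $\Delta(d)$ for the simplex and $\mathrm{TV}$ for total variation distance. The set $\mathcal S$ of row-stochastic matrices acts by $\phi(p)=\phi^\top p$. Its binary elements form $\Phi_b$, and we identify them with maps $[d]\to[d]$.

**Expert Problem and $\Phi$-regret.** Let $\mathrm{Reg}(\Phi)=\max_{\phi\in\Phi}\mathrm{Reg}(\phi)$. The constant maps give external regret $\mathrm{Reg}^{\rm Ext}$, and $\Phi_b$ gives swap regret $\mathrm{Reg}^{\rm Swap}$. We consider deterministic algorithms. This loses nothing, since the mean play of a randomized algorithm attains its expected regret against each $\phi$ on each fixed loss sequence.

**Definition 2.1** (Lu et al., 2025; Hait et al., 2025). For $\phi\in\Phi_b$, let
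$$u_\phi=1+\min_z|\{i:\phi(i)\ne z\}|,\qquad c_\phi=\min\big\{u_\phi,\ |\{i:\phi(i)\ne i\}|\big\}.$$
For $\phi\in\mathcal S$, let $c_\phi=\min_{q\in Q_\phi}\mathbb E_{\phi'\sim q}[c_{\phi'}]$, where $Q_\phi$ is the set of distributions on $\Phi_b$ with mean $\phi$.

Call an algorithm *$A$-adaptive* if it guarantees $\mathrm{Reg}(\phi)\le A\sqrt{c_\phi T}$ for all $\phi\in\Phi_b$. By linearity and Jensen's inequality, the bound then holds on all of $\mathcal S$. The algorithms of Hait et al. are $O(\sqrt{\log d})$-adaptive.

**Definition 2.2** (contaminated comparators). Let
$$\Phi_\delta=\{(1-\delta)\mathbf 1v^\top+\delta P:\ v\in\Delta(d),\ P\in\mathcal S\}.$$
Let $R^\star(\delta,A)$ be the infimum of the worst-case $\mathrm{Reg}(\Phi_\delta)$ over $A$-adaptive algorithms. The value $A=\infty$ means that there is no constraint.

By linearity, $\mathrm{Reg}(\Phi_\delta)=(1-\delta)\mathrm{Reg}^{\rm Ext}+\delta\,\mathrm{Reg}^{\rm Swap}$. The guarantee of Hait et al. therefore gives $O((1+\delta\sqrt d)\sqrt{T\log d})$. They derive that guarantee from bounds of the form $\sqrt{T\log(1/\pi(\phi))}$ and $\sqrt{T\,\mathrm{KL}(q,\pi)}$ for a prior $\pi$. No other prior does better on this class.

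**Proposition 2.3.** For every prior $\pi$ on $\Phi_b$ there is $\phi\in\Phi_\delta$ such that all $q\in Q_\phi$ satisfy
$$\mathrm{KL}(q,\pi)\ge\delta d\log(d-1),\qquad \mathbb E_{\phi'\sim q}\sqrt{\log(1/\pi(\phi'))}\ge\delta\sqrt{d\log(d-1)}.$$

## 3 A Lower Bound via Two Hidden Comparators

All our lower bounds follow from one inequality, which couples sparse and contaminated comparators.

**Theorem 3.1.** Let $k,K\ge1$ and $\Lambda\ge2$ be integers with $k\Lambda^K\le\min\{T,d\,2^{-\Lambda}\}$. Suppose an algorithm guarantees $\mathrm{Reg}(\Phi_\delta)\le R$, and $\mathrm{Reg}(\psi)\le R'$ for every $\psi\in\Phi_b$ that moves fewer than $k$ experts. Then
$$R+4L^2R'\ \ge\ \frac{\sqrt{kT}}{46L}\Big(\frac{\delta^2\Lambda}{4}\Big)^{K/2}.$$

**Corollary 3.2.** If $T\ge d$ and $A\le(\log d)^{O(1)}$, then
$$R^\star(\delta,A)\ \ge\ e^{-O((\log\log d)^2)}\sqrt{\big(1+d\,2^{-16/\delta^2}\big)T}.$$

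The proofs are in Appendix A. The adversary hides a contaminated map built on trees whose nodes are pools of $2^\Lambda$ experts. Each extra level of a tree multiplies the number of hidden bits by $\Lambda$, which multiplies the regret by $\sqrt\Lambda$. It also multiplies the weight of those bits by $\delta/2$.

Once $\Lambda\ge16/\delta^2$, each level therefore doubles the regret, and $O(\log\log d)$ levels overwhelm any polylogarithmic factor. A second, sparse hidden map forces the learner to move through many such trees in turn. There is room for about $d\,2^{-\Lambda}$ of them.

## 4 A Matching Algorithm via a Prior with Prices

The same two parameters $\Lambda$ and $K$ govern the upper bound.

**Theorem 4.1.** Let $\Lambda\in[2,16L]$, let $K\ge2$ be an integer, and put
$$\Gamma=\sum_{r=0}^K(\delta^2\Lambda)^r,\qquad \kappa=1+d\big(e^{-\Lambda/16}+\Lambda^{-K}\big).$$
There is an $O(\sqrt{\Gamma\log d})$-adaptive algorithm, using $\mathrm{poly}(d,K)$ operations per round, such that for all $\phi\in\Phi_b$ and $P\in\mathcal S$,
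$$\mathrm{Reg}\big((1-\delta)\phi+\delta P\big)=O\Big(\sqrt{\Gamma\,(u_\phi+\kappa)\,T\log d}\Big).$$

Taking $\Lambda=\min\{1/(2\delta^2),16L\}$ and $K=L+1$ gives $\Gamma\le2$, and hence the counterpart of Corollary 3.2.

**Corollary 4.2.** For each $\delta$, an $O(\sqrt{\log d})$-adaptive polynomial-time algorithm guarantees, for all $\phi\in\Phi_b$ and $P\in\mathcal S$,
$$\mathrm{Reg}\big((1-\delta)\phi+\delta P\big)=O\Big(\sqrt{\big(u_\phi+d\,e^{-1/(32\delta^2)}\big)T\log d}\Big).$$

For $\delta=(32\log d)^{-1/2}$ and constant $\phi$, this implies
$$\mathrm{Reg}^{\rm Swap}\le O(\sqrt T\log d)+\sqrt{32\log d}\cdot\max\{-\mathrm{Reg}^{\rm Ext},0\}.$$
So this learner has large swap regret only if it beats every expert by nearly as much. One cannot replace $u_\phi$ by $c_\phi$ in the corollary, since $\mathrm{Reg}((1-\delta)\mathbf I+\delta P)=\delta\,\mathrm{Reg}(P)$.

For the classes $\Phi_\delta$, restarts remove the need to know $\delta$.

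**Corollary 4.3.** For $d\ge3$, one $O(\sqrt{\log d}\,\log\log d)$-adaptive polynomial-time algorithm guarantees, for all $\delta$ simultaneously,
$$\mathrm{Reg}(\Phi_\delta)=O\Big(\sqrt{\big(1+d\,e^{-1/(1024\delta^2)}\big)T\log d}\Big).$$

We now describe the algorithm of Theorem 4.1; the proofs are in Appendix B. It learns each row of $P$ separately, at a cost proportional to a *cap* on the probability of that row. When a cap must grow, the algorithm raises the row's *price*, which makes the other learners less willing to send probability there. The resulting gain pays for the larger cap.

If $\kappa L>T$, the contaminated bound is trivial and we run the algorithm of Hait et al. Otherwise set
$$h^*=\lfloor\log_2\kappa\rfloor,\qquad H=\max\{h\le L:2^hL\le T\},\qquad \eta_h=\tfrac18\sqrt{2^hL/(\Gamma T)}.$$
Since $\kappa<2d$, we have $h^*\le H$.

**Base learners.** A *state* $s=(g,r,i)$ consists of a track $g\in\{h^*,\dots,H\}$, a depth $r\in[K]$ and an expert $i$. It stores a price $\rho_s$ and a loss vector $G_s\in\mathbb R^d$, both initially zero. Its prior weight, cap and temperature are
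$$\nu_s=\frac{e^{-\rho_s}}d,\qquad m_s=\begin{cases}\delta^{r-1}e^{-\Lambda(1-\rho_s/L)/16},&r<K,\\ \delta^{K-1},&r=K,\end{cases}\qquad \tau_s=\frac{m_s}{\eta_g(\delta\Lambda)^r}.$$
With $r^+=\min\{r+1,K\}$, its distribution over experts and its potential are
$$P_s(j)\propto\nu_{(g,r^+,j)}e^{-G_{s,j}/\tau_s},\qquad \Psi_s=-\tau_s\log\sum_j\nu_{(g,r^+,j)}e^{-G_{s,j}/\tau_s}.$$
Let $B$ be the initial value of $2L\sum_s\tau_s$, and let $V=B+\sum_s(\Psi_s-2L\tau_s)$.

**Meta learner.** A *rule* $a=(h,z,\phi,\epsilon)$ has a scale $h\in\{0,\dots,H\}$, a template $z\in\{0,\dots,d\}$, a map $\phi\in\Phi_b$, and $\epsilon\in\{0,\delta\}$. We call it *contaminated* if $\epsilon=\delta$, which is allowed only when $h\ge h^*$ and $z\ne0$. Its rate is $\eta_a=\eta_h$ and its track is $g_a=\max\{h,h^*\}$.

Let $\chi_0$ be the identity, let $\chi_z\equiv z$ for $z\ge1$, and put $\nu_{(g,1,0)}=1$. After $t$ rounds, using the current prices, define
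$$\pi_a=\nu_{(g_a,1,z)}\prod_{i:\,\phi(i)\ne\chi_z(i)}\frac{\nu_{(g_a,1,\phi(i))}}{d},\qquad R_a=\sum_{t'\le t}\langle p_{t'}-(1-\epsilon)\phi(p_{t'}),\ell_{t'}\rangle-\epsilon V,$$
$$w_a=\pi_a\exp\big(\eta_aR_a-3\Gamma\eta_a^2t\big).$$

These weights define a Markov chain on states. From $s=(g,r,i)$, draw a rule $a$ with probability proportional to $\eta_aw_a$.

- If $\epsilon=0$ and $\phi(i)=i$, *stay* at $s$.
- Otherwise, with probability $1-\epsilon$, *jump* to $(g_a,1,\phi(i))$. With probability $\epsilon$, *descend* to $(g,r^+,j)$, where $j\sim P_s$.

> **Algorithm 1.** In each round $t$:
> 1. Compute a stationary distribution $x$ of the current chain.
> 2. If $x_s>m_s$ for some $s$, choose such a state of smallest depth, add $1/d$ to $\rho_s$, and return to step 1.
> 3. Play $p_{t,i}=\sum_{g,r}x_{(g,r,i)}$, observe $\ell_t$, and add $x_s\ell_t$ to each $G_s$.

## 5 The Price of Adaptivity

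Theorems 3.1 and 4.1 also match when $A$ is polynomial in $d$. The proofs for this section are in Appendix C.

**Theorem 5.1.** Fix $\alpha\in(0,1/2)$ and $\beta\in[0,\infty]$, and let $y=\min\{1,2\beta/(1-2\alpha)\}$. For $T\ge d$ and $\delta=(\log d)^{-\alpha}$,
$$R^\star(\delta,\ d^{\beta}\log d)=d^{1/2-\alpha y+o(1)}\sqrt T.$$

Hait et al. combine learners cheaply by averaging their matrices and playing a stationary distribution. The next result shows that no method can combine arbitrary $\Phi$-regret minimizers at a comparable cost, even when each class contains the constant maps.

**Corollary 5.2.** Let $T\ge d$.

1. For $\delta=\log\log d/\sqrt{\log d}$, we have $R^\star(\delta,\infty)=d^{o(1)}\sqrt T$. In contrast, $R^\star(\delta,A)\ge d^{1/2-o(1)}\sqrt T$ for every $A\le(\log d)^{O(1)}$.
2. For $\delta=(\log d)^{-1/4}$, the classes $\Phi_\delta$ and $\{\phi\in\Phi_b:c_\phi\le\sqrt d\}$ each admit regret $d^{1/4+o(1)}\sqrt T$. Their union forces regret $d^{3/8-o(1)}\sqrt T$.

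## 6 Conclusion and Future Directions

For a comparator-adaptive learner, contaminating a constant map with weight $\delta$ adds complexity $d\,e^{-\Theta(1/\delta^2)}$, up to a factor $d^{o(1)}$. Our bounds leave open the constant in the exponent and the factor $e^{O((\log\log d)^2)}$. Algorithm 1 runs in polynomial time but is slower than the algorithms of Hait et al., and we do not know whether this is necessary.

## A Omitted Details in Sections 2 and 3

### A.1 Proof of Proposition 2.3

For $\phi'\in\Phi_b$, let $n(\phi')=|\{i:\phi'(i)\ne1\}|$. Draw a uniformly random map $P:[d]\to\{2,\dots,d\}$, and call $\phi'$ *consistent* if $\phi'(i)\in\{1,P(i)\}$ for all $i$. This event has probability $(d-1)^{-n(\phi')}$, so some $P$ satisfies
$$\sum_{\phi'\text{ consistent}}\pi(\phi')(d-1)^{n(\phi')}\le1.$$

Take $\phi=(1-\delta)\mathbf 1e_1^\top+\delta P$. Every $q\in Q_\phi$ is supported on consistent maps and has $\mathbb E_q[n]=\delta d$. The divergence from $q$ to the sub-probability measure above is nonnegative, which is the first claim.

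For the second claim, each consistent map has $\log(1/\pi(\phi'))\ge n(\phi')\log(d-1)$, and $\sqrt n\ge n/\sqrt d$. ∎

### A.2 The Construction for Theorem 3.1

**Experts.** The experts $1,\dots,k$ are called *stations*. For each station $s$ and each word $v$ over $[\Lambda]$ of length less than $K$, there is a *pool* of experts $(s,v,y)$ with $y\in\{0,1\}^\Lambda$. There is also a sink $\perp$. This uses at most $k+k(\Lambda^K-1)2^\Lambda+1\le d$ experts.

**Hidden comparators.** Let $U=[k]\cap\{1,\,1+X_1,\,1+X_1+X_2,\dots\}$, where the $X_i$ are independent positive integers with $\Pr[X_i\ge m]=1/m$. Independently, give each pool a uniformly random secret $\sigma_{s,v}\in\{0,1\}^\Lambda$.

The map $\psi$ sends station $i$ to $\max(U\cap[i])$ and fixes all other experts. It moves fewer than $k$ experts. The map $P$ acts as follows.

- Station $s$ goes to $(s,\emptyset,\sigma_{s,\emptyset})$.
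- If $|v|<K-1$ and $y$ first differs from $\sigma_{s,v}$ at position $j$, then $(s,v,y)$ goes to $(s,vj,\sigma_{s,vj})$.
- Every other expert goes to $\perp$.

Put
$$\phi=(1-\delta)\mathbf 1e_k^\top+\delta P\in\Phi_\delta,\qquad \theta=\frac1{4L^2},\qquad Q=(1-\theta)\psi+\theta\phi.$$

**Disclosure.** Split time into blocks of $n=\lfloor T/(k\Lambda^K)\rfloor$ rounds. Index the blocks by $(s,j_1,\dots,j_K)\in[k]\times[\Lambda]^K$ in lexicographic order, and write $v_r=(j_1,\dots,j_{r-1})$ within a block. Information is disclosed in three ways.

1. When the first block of station $s$ begins, $U\cap[s]$ is disclosed.
2. Bit $j$ of $\sigma_{s,v}$ is disclosed once all blocks whose index begins with $(s,v,j)$ have ended.
3. Each block has its own independent symmetric walk $q_0=1/2,q_1,\dots,q_n$, stopped at $0$ and $1$, with steps $\pm1/(2b)$ for $b=\lceil\sqrt{2n}\rceil$. Round $i$ of the block discloses $q_i$. Bit $j_K$ of $\sigma_{s,v_K}$ is generated as a Bernoulli$(q_n)$ variable, so it is uniform and its posterior mean in round $i$ is $q_i$.

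Let $\mathcal F_t$ be the information disclosed up to and including round $t$, and let $Q_t=\mathbb E[Q\mid\mathcal F_t]$.

**Losses.** Let $\ell_t$ be the indicator vector of $\{i:p_{t,i}>Q_t(p_t)_i\}$. By induction, $p_t$ is $\mathcal F_{t-1}$-measurable and $\ell_t$ is $\mathcal F_t$-measurable. Therefore
$$(1-\theta)R'+\theta R\ \ge\ \mathbb E[\mathrm{Reg}(Q)]=\sum_{t=1}^T\mathbb E\big[\mathrm{TV}(p_t,Q_t(p_t))\big].\tag{1}$$

Every row of $Q_t$ puts mass at least $\theta/2$ on station $k$. Hence $Q_t$ contracts total variation by a factor $1-\theta/2$ and has a unique stationary distribution $\mu_t$. The triangle inequality gives
$$\mathrm{TV}(p_t,Q_t(p_t))\ge\tfrac\theta2\,\mathrm{TV}(p_t,\mu_t).\tag{2}$$

### A.3 Auxiliary Lemmas

**Lemma A.1.** For $m\le k$, we have $\mathbb E|U\cap[m]|\ge m/L$.

*Proof.* The count $N=|U\cap[m]|$ is the first index with $X_1+\dots+X_N\ge m$. It is a bounded stopping time, and $\sum_{i\le N}\min\{X_i,m\}\ge m$. Since $m\le d/8$,
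$$\mathbb E\min\{X_1,m\}=\sum_{j\le m}1/j\le L.$$
Wald's identity gives the claim. ∎

**Lemma A.2.** Consider block $(s,j_1,\dots,j_K)$, and let $E=\{(s,v_K,y):y_{j_K}=1\}$. There is a constant $\omega\ge\frac12(\delta/2)^K$, depending only on $s$, with the following property. If $s\in U$ and $t$ is round $i$ of the block, then $\mu_t(E)=\omega q_i$.

*Proof.* All probabilities concerning the hidden variables are conditional on $\mathcal F_t$. Let $\bar\psi$ and $\bar P$ be the conditional means of $\psi$ and $P$.

*The mass at station $s$.* The renewal process restarts at $s$. So under the chain $\bar\psi$, station $s$ is absorbing, and station $s+m$ moves within $[s,s+m]$. For $m\ge1$, decompose according to the last renewal and apply Lemma A.1:
$$\Pr\big[\psi(s+m)\le s+\lfloor m/2\rfloor\big]=\sum_{j=0}^{\lfloor m/2\rfloor}\frac{\Pr[s+j\in U]}{m-j+1}\ge\frac{\lfloor m/2\rfloor+1}{L(m+1)}\ge\frac1{2L}.$$
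At most $L$ such halvings lead from $k$ to $s$. The hitting time $N$ of $s$ from $k$ under $\bar\psi$ thus has $\mathbb E N\le2L^2$, and its law depends only on $s$.

The map $P$ sends nothing to a station, and $\psi$ fixes all non-stations. Restricted to stations, stationarity therefore reads $\mu_t=(1-\theta)\bar\psi^\top\mu_t+\theta(1-\delta)e_k$. Expanding the geometric series gives
$$\mu_t(s)=(1-\delta)\,\mathbb E(1-\theta)^N\ge(1-\delta)(1-\theta\,\mathbb EN)\ge\tfrac14.$$

*The mass in the pools.* At a pool expert, stationarity reads $\mu_t=\delta\bar P^\top\mu_t$. We claim that for $r\in[K]$,
$$\mu_t(s,v_r,y)=\delta(\delta/2)^{r-1}\mu_t(s)\Pr[\sigma_{s,v_r}=y].\tag{3}$$
For $r=1$ this holds because only station $s$ feeds the root pool.

Suppose (3) holds for some $r<K$. Only pool $(s,v_r)$ feeds pool $(s,v_{r+1})$. The first $j_r-1$ bits of $\sigma_{s,v_r}$ are known, and bit $j_r$ is still uniform. So every $y$ with positive mass in (3) first differs from $\sigma_{s,v_r}$ at $j_r$ with probability $1/2$. The secrets are conditionally independent, so $\bar P$ sends such an $(s,v_r,y)$ to $(s,v_{r+1},y')$ with probability $\frac12\Pr[\sigma_{s,v_{r+1}}=y']$. This proves (3) for $r+1$.

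Summing (3) over $E$ gives the lemma with $\omega=2\mu_t(s)(\delta/2)^K$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Consider round $i$ of a block with $s\in U$, and condition on everything disclosed before $q_i$. This fixes $p_t$. If the walk has not stopped, its next step is symmetric, so
$$\mathbb E\,\mathrm{TV}(p_t,\mu_t)\ge\mathbb E|p_t(E)-\omega q_i|\ge\frac{\omega}{2b}\ge\frac{\omega}{4\sqrt n}.$$

By Kolmogorov's inequality, the walk stops within $n$ steps with probability at most $n/b^2\le1/2$, independently of $U$. By (2), the block contributes at least $\Pr[s\in U]\cdot\frac\theta{32}(\delta/2)^K\sqrt n$ to (1). All other terms of (1) are nonnegative.

Using $\mathbb E|U|\ge k/L$ and $n\ge T/(2k\Lambda^K)$, we obtain
$$(1-\theta)R'+\theta R\ge\frac{\theta\sqrt{kT}}{32\sqrt2\,L}\Big(\frac{\delta^2\Lambda}4\Big)^{K/2}.$$
The identity map shows that $R'\ge0$. Dividing by $\theta$ finishes the proof. ∎

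For an $A$-adaptive algorithm we may take $R'=A\sqrt{kT}$. Writing $\xi=(\delta^2\Lambda/4)^{K/2}$, we get
$$\xi\ge230L^3A\quad\Longrightarrow\quad R^\star(\delta,A)\ge\frac{\xi\sqrt{kT}}{230L}.\tag{4}$$

*Proof of Corollary 3.2.* We may assume $A\ge1$. The class $\Phi_\delta$ contains the constant maps, and external regret is $\Omega(\sqrt T)$ in the worst case (Cesa-Bianchi and Lugosi, 2006). Let $\Lambda=\lceil16/\delta^2\rceil$. If $\Lambda>L$, then $d\,2^{-16/\delta^2}\le1$ and this bound suffices.

Otherwise take $K=\lceil\log_2(230L^3A)\rceil$ and $k=\lfloor d\,2^{-\Lambda}\Lambda^{-K}\rfloor$. Then $\xi\ge2^K$ and $\Lambda^K=e^{O((\log\log d)^2)}$. If $k\ge1$, (4) gives $R^\star\ge\sqrt{kT}$. In either case $R^\star=\Omega(\sqrt{(1+k)T})$, as required. ∎

## B Omitted Details in Section 4

### B.1 Auxiliary Lemmas

Let $\Theta$ be the sum of $\eta_aw_a$ over contaminated rules, so $\Theta>0$. For a state $s$ of depth $1$, let $W_s$ be the total weight of the rules whose prior $\pi_a$ contains the factor $\nu_s$. For a stationary distribution $x$, let $M_{g,r}=\sum_ix_{(g,r,i)}$ and $M_g=\sum_rM_{g,r}$.

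**Lemma B.1.** Every stationary distribution satisfies the following.

1. $\Theta x_s\le\eta_gW_s$ for $s=(g,1,j)$.
2. $x_{(g,r,j)}\le\delta\sum_ix_{(g,r-1,i)}P_{(g,r-1,i)}(j)$ for $1<r<K$.
3. $M_{g,r}\le\delta^{r-1}M_g$ and $\Theta M_g\le2\sum_{a:g_a=g}\eta_aw_a$.

*Proof.* Multiply the stationarity equation at $s$ by $Z=\sum_a\eta_aw_a$. Only uncontaminated rules can stay, so stays contribute at most $(Z-\Theta)x_s$. Thus $\Theta x_s$ is at most the weighted inflow from jumps and descents.

Depth $1$ is entered only by jumps. Any rule that can jump to $(g,1,j)$ has track $g$, has rate at most $\eta_g$, and has the factor $\nu_{(g,1,j)}$ in its prior. This gives item 1. Summing the inflow over $j$ also gives $\Theta M_{g,1}\le\sum_{a:g_a=g}\eta_aw_a$.

Larger depths are entered only by descents, which have total weight $\delta\Theta$ and preserve the track. This gives item 2. It also gives $\sum_{r'\ge r}M_{g,r'}\le\delta\sum_{r'\ge r-1}M_{g,r'}$ for $2\le r\le K$. Hence $M_{g,r}\le\delta^{r-1}M_g$ and $M_g\le M_{g,1}/(1-\delta)\le2M_{g,1}$, which proves item 3. ∎

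By item 3, a cap can be violated only if $r<K$ and $\rho_s<L$. So prices stay in $[0,L]$, and each is raised at most $dL$ times in the entire run.

The variational formula
$$\Psi_s=\min_{v\in\Delta(d)}\Big\{\langle v,G_s\rangle+\tau_s\sum_jv_j\log\frac{v_j}{\nu_{(g,r^+,j)}}\Big\}$$
has a nonnegative second term, because $\sum_j\nu_{(g,r^+,j)}\le1$. Hence $\Psi_s$ is nonnegative and nondecreasing in $\tau_s$. Taking $v$ to be a vertex gives $\Psi_s\le\min_jG_{s,j}+2L\tau_s$. Consequently $V\ge0$ initially, and at the end, for every $P\in\mathcal S$,
$$V\le B+\sum_s\min_jG_{s,j}\le B+\sum_t\langle P(p_t),\ell_t\rangle.\tag{5}$$

**Lemma B.2.** Raising a price does not increase $\sum_aw_a$.

*Proof.* Let $\gamma=1/d$, and suppose the price of $s=(g,r,j)$ is raised. All quantities below refer to the moment before the raise. We use $e^y-1\le2y$ and $1-e^{-y}\ge y/2$ for $y\in[0,1]$.

The temperature $\tau_s$ is multiplied by $e^{\gamma\Lambda/(16L)}$. So $\Psi_s-2L\tau_s$ decreases by at most $\gamma\Lambda\tau_s/4$.

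*Case $1<r<K$.* The priors $\pi_a$ do not change. For each $s'=(g,r-1,i)$, the potential $\Psi_{s'}$ increases by
$$-\tau_{s'}\log\big(1-(1-e^{-\gamma})P_{s'}(j)\big)\ge\tfrac\gamma2\tau_{s'}P_{s'}(j).$$
The minimality of $r$ gives $m_{s'}\ge x_{s'}$. By Lemma B.1(2) and $x_s>m_s$, these increases total at least
$$\frac\gamma2\cdot\frac{m_s/\delta}{\eta_g(\delta\Lambda)^{r-1}}=\frac{\gamma\Lambda\tau_s}2.$$
So $V$ does not decrease, and no weight increases.

*Case $r=1$.* First apply the change in the priors. It removes weight at least $\gamma W_s/2$.

Next apply the change in $V$, which is a decrease of at most $\gamma\Lambda\tau_s/4=\gamma m_s/(4\delta\eta_g)$. The exponent of a contaminated rule grows by at most $\gamma m_s\eta_a/(4\eta_g)$. This is at most $1$, because $\eta_a/\eta_g\le2^{L/2}\le d$. The weight added is therefore at most $\gamma m_s\Theta/(2\eta_g)$. By Lemma B.1(1) and $x_s>m_s$, this is at most $\gamma W_s/2$. ∎

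**Lemma B.3.** Playing a round does not increase $\sum_aw_a$.

*Proof.* Write $\partial$ for the change in step 3. We have
$$\partial\Psi_s=-\tau_s\log\mathbb E_{j\sim P_s}e^{-x_s\ell_{t,j}/\tau_s}\in[0,x_s].$$
Thus $\partial V\in[0,1]$ and $|\partial R_a|\le1$. Since $\Gamma\ge1$ and $\Gamma\eta_a^2\le1/64$, the number $y=\eta_a\partial R_a-3\Gamma\eta_a^2$ satisfies $y^2\le2\Gamma\eta_a^2\le1$. The inequality $e^y\le1+y+y^2$ gives
$$\sum_a\partial w_a\le\sum_a\eta_aw_a\,\partial R_a-\Gamma\sum_a\eta_a^2w_a.\tag{6}$$

By stationarity, one step of the chain preserves the mean loss of the state's expert. That is,
$$\sum_{a=(h,z,\phi,\epsilon)}\eta_aw_a\Big(\langle p_t-(1-\epsilon)\phi(p_t),\ell_t\rangle-\epsilon\sum_sx_s\langle P_s,\ell_t\rangle\Big)=0.$$
Hoeffding's lemma gives $\partial\Psi_s\ge x_s\langle P_s,\ell_t\rangle-x_s^2/(8\tau_s)$. Using $x_s\le m_s$ and Lemma B.1(3),
$$\sum_a\eta_aw_a\,\partial R_a\le\delta\Theta\sum_s\frac{x_s^2}{8\tau_s}\le\frac{\delta\Theta}8\sum_{g,r}\eta_g(\delta\Lambda)^rM_{g,r}\le\frac\Gamma8\sum_g\Theta\eta_gM_g.$$

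For $g>h^*$, every rule on track $g$ has rate $\eta_g$. Lemma B.1(3) then gives $\Theta\eta_gM_g\le2\sum_{a:g_a=g}\eta_a^2w_a$. For $g=h^*$, we have $\Theta\eta_gM_g\le\sum_a\eta_a^2w_a$, because contaminated rules have rate at least $\eta_{h^*}$.

The first sum on the right of (6) is therefore at most $\frac38\Gamma\sum_a\eta_a^2w_a$, and the lemma follows. ∎

### B.2 Proof of Theorem 4.1

Initially $w_a\le\pi_a$. For fixed $(h,\epsilon)$, the priors sum to at most $2(1+1/d)^d\le2e$. By Lemmas B.2 and B.3, the total weight never exceeds $4e(L+1)\le e^{4L}$.

Let $n_a=\mathbb 1\{z\ne0\}+|\{i:\phi(i)\ne\chi_z(i)\}|$. Prices are at most $L$, so $\log(1/\pi_a)\le3Ln_a$. Every rule with $n_a\le2^{h+1}$ thus ends with
$$R_a\le\frac{(4+3n_a)L}{\eta_h}+3\Gamma\eta_hT=O\big(\sqrt{2^h\Gamma LT}\big).\tag{7}$$

*Adaptivity.* For binary $\phi\ne\mathbf I$, take $\epsilon=0$, a template with $n_a=c_\phi$, and $h=\lfloor\log_2c_\phi\rfloor$. Then $R_a=\mathrm{Reg}(\phi)$ and (7) applies. If this $h$ exceeds $H$, then $T<2^hL$ and the same bound holds trivially.

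*Contaminated comparators.* Take $\epsilon=\delta$, a template $z\ne0$ with $n_a=u_\phi$, and $h=\max\{h^*,\lfloor\log_2u_\phi\rfloor\}$. The case $h>H$ is again trivial. Otherwise (5) gives $\mathrm{Reg}((1-\delta)\phi+\delta P)\le R_a+\delta B$, where
$$\delta B=2Ld\Big(e^{-\Lambda/16}\sum_{r=1}^{K-1}\Lambda^{-r}+\Lambda^{-K}\Big)\sum_{g=h^*}^H\frac1{\eta_g}\le\frac{7L\kappa}{\eta_{h^*}}=O\big(\sqrt{\kappa\Gamma LT}\big).$$
Together with (7), this is the claimed bound.

*Running time.* For fixed $(h,z,\epsilon)$, the weight $w_a$ is a scalar times a product $\prod_if_i(\phi(i))$. Its sum over $\phi$ and its row marginals take $O(d^2)$ operations to compute, and together with the $P_s$ they determine the chain. The chain has at most $(L+1)Kd$ states, and each price is raised at most $dL$ times. ∎

### B.3 Proof of Corollary 4.3

For $x>0$, let $F(x)=C\sqrt{(1+d\,e^{-1/(32x^2)})T\log d}\ge1$, with $C$ the constant of Corollary 4.2. That corollary also holds on prefixes of the game, as one sees by padding with zero losses.

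Let $\delta_j=2^{j-J-1}$ for $0\le j\le J$, where $J=O(\log\log d)$ is the least integer with $\delta_0\le(32\log d)^{-1/2}$. Write $F_j=F(\delta_j)$. Phase $j$ runs a fresh copy of the algorithm for $\delta_j$. For $j<J$, the phase ends as soon as its own external regret is at most $-3F_{j+1}$. Summing over phases proves the adaptivity claim.

Let $E_j\le S_j$ be the external and swap regret of phase $j$. Then $E_j+\delta_j(S_j-E_j)\le F_j$, and $\mathrm{Reg}(\Phi_\delta)\le\sum_jY_j$ with $Y_j=E_j+\delta(S_j-E_j)$.

*Phases with $\delta_j\ge2\delta$.* Here $Y_j\le(E_j+F_j)/2$. This is always at most $F_j$, and it is at most $-F_{j+1}$ if the phase ended. So these phases contribute at most $F(\max\{4\delta,\delta_0\})$ in total.

*Phases with $\delta_j<2\delta$.* If $j=J$, then $Y_J\le F_J\le F(2\delta)$. If $j<J$, then $E_j\ge-3F_{j+1}-1$, so
$$Y_j\le\frac{7\delta}{\delta_j}F_{j+1}\le7C\sqrt{T\log d}\ \frac\delta{\delta_j}\Big(1+\sqrt d\,e^{-1/(2048\delta^2)}\,e^{-1/(512\delta_j^2)}\Big).$$
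These terms sum to $O(\sqrt{T\log d})\cdot\big(\delta\sqrt{\log d}+\sqrt d\,e^{-1/(2048\delta^2)}\big)$.

If $\delta^2\log d\le1/512$, the first term in the parentheses is $O(1)$. Otherwise the second term is at least $d^{1/4}$ and dominates the first up to a constant. ∎

## C Omitted Details in Section 5

For a constant $y'\in(0,1)$, let $K=\lceil y'\log d/\log\log d\rceil$. Whenever $\Lambda=(\log d)^{1+o(1)}$ and $\delta=(\log d)^{-\alpha}$, we have
$$\Lambda^K=d^{y'+o(1)},\qquad \Gamma=d^{(1-2\alpha)y'+o(1)},\qquad \xi^2=d^{(1-2\alpha)y'+o(1)}.$$
For upper bounds we use $\Lambda=16L$, so that $\kappa=d^{1-y'+o(1)}$. For lower bounds we use $\Lambda=\lceil\log d/\log\log d\rceil$, so that $2^\Lambda=d^{o(1)}$.

*Proof of Theorem 5.1.* For the upper bound, the case $\beta=0$ follows from Corollary 4.2. If $\beta>0$, take $y'<y$. Then $(1-2\alpha)y'<2\beta$, so the algorithm of Theorem 4.1 is $(d^\beta\log d)$-adaptive for large $d$. Its regret against $\Phi_\delta$ is
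$$O\big(\sqrt{\Gamma\kappa T\log d}\big)=d^{1/2-\alpha y'+o(1)}\sqrt T.$$
Let $y'\uparrow y$.

For the lower bound with $y<1$, take $y'\in(y,1)$ and $k=\lfloor d\,2^{-\Lambda}\Lambda^{-K}\rfloor=d^{1-y'+o(1)}$. Now $(1-2\alpha)y'>2\beta$, so (4) applies for large $d$ and gives $d^{1/2-\alpha y'-o(1)}\sqrt T$. Let $y'\downarrow y$.

If $y=1$, apply Theorem 3.1 with $k=1$ and $R'=0$. Every algorithm then has $R\ge d^{(1/2-\alpha)y'-o(1)}\sqrt T$. Let $y'\uparrow1$. ∎

*Proof of Corollary 5.2.* For item 1, apply Theorem 4.1 with $\Lambda=16L$ and $K=\lceil\log d/\log\log d\rceil$. Then $\kappa\le3$ and $\Gamma=(\log\log d)^{O(K)}=d^{o(1)}$, which gives the unconstrained rate. The constrained bound is Corollary 3.2, since $2^{-16/\delta^2}=d^{-o(1)}$.

For item 2, the upper bounds come from Theorem 5.1 and from Hait et al. For the union, apply Theorem 3.1 with $R'=R$, $k=\lceil\sqrt d\rceil$ and $y'<1/2$. This gives $R\ge d^{1/4+y'/4-o(1)}\sqrt T$. Let $y'\uparrow1/2$. ∎
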